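# On almost sure lower envelopes for the error of sample average approximations

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how far the almost sure rates of the sample average approximation can be improved when the sample sizes $N$ may be chosen with hindsight. The feasible set is a compact subset of $\mathbb R^n$, and the integrand is square-integrable with a square-integrable Lipschitz constant. An integral test characterises the nonincreasing functions $\psi$ for which some such problem has an optimal value error above $\psi(\log\log N)/\sqrt N$ for *all* large $N$, almost surely. For $n\ge3$ the condition is $\int^\infty\psi(t)^n\,dt<\infty$, while dimensions one and two have tests of their own. For a unique optimal solution with quadratic growth, the worst-case lower envelope of the solution error has the exact order $N^{-1/2}(\log\log N)^{-1/n}$. If the integrand also has Lipschitz gradients with second moments and the feasible set is locally star-shaped at the solution, this error falls below $N^{-1/2}$ by a power of $\log N$ infinitely often. The extremal examples have convex objectives and bounded, nonconvex integrands.

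**Keywords** Stochastic programming · Sample average approximation · Almost sure lower bounds · Integral test · Small ball probabilities

## 1 Introduction

Consider the stochastic programme

$$\min_{x\in\mathcal X}\big\{f(x):=\mathbb E[h(x,\xi)]\big\},\tag{1}$$

where $\mathcal X\subset\mathbb R^n$ is nonempty and compact and $\xi$ is a random vector on a complete probability space $(\Omega,\mathcal F,\mathbb P)$. Independent copies $\xi_1,\xi_2,\dots$ of $\xi$ give the *sample average approximation* (SAA)

$$\min_{x\in\mathcal X}\Big\{\hat f_N(x):=\frac1N\sum_{i=1}^Nh(x,\xi_i)\Big\}.\tag{2}$$

We write $f^*$ and $\hat f_N^*$ for the two optimal values and $\widehat{\mathcal X}_N^*$ for the solution set of (2). We put $\operatorname{Log}t=\max\{1,\log t\}$ and denote its iterates by $\operatorname{LLog}$ and $\operatorname{LLLog}$.

The asymptotic distribution of SAA estimators is classical, see Shapiro (1991). Almost sure rates were obtained by Banholzer et al (2022) from the law of the iterated logarithm in Banach spaces. With $b_N=\sqrt{2\operatorname{LLog}(N)/N}$, they show that $|\hat f_N^*-f^*|=O(b_N)$ for Lipschitz integrands with second moments. Under quadratic growth, their rate for solutions is $O(\sqrt{b_N})$, and $O(b_N)$ in a smooth setting. Nguyen et al (2026) extend rates of this kind to discontinuous integrands.

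The law of the iterated logarithm shows that $b_N$ cannot be lowered in general, but only because the error reaches this size at rare sample sizes. It does not say whether the error must be much smaller at other sample sizes. We therefore ask for *lower envelopes*: deterministic sequences that the error of one fixed problem exceeds for all large $N$, almost surely. Such a bound applies to every rule for choosing sample sizes that tend to infinity, even one that knows the solution and the whole sample path.

For random walks, this is the rate of escape problem of Dvoretzky and Erdős (1951). Their test shows that the error of a standard Gaussian sample mean in $\mathbb R^n$, $n\ge3$, drops below $N^{-1/2}(\log N)^{-1/(n-2)}$ infinitely often. Escape can be faster in infinite dimensions, see Kuelbs (1979) and Erickson (1980). For a continuous distribution, the uniform error of the empirical distribution function has a lower envelope of order $(N\operatorname{LLog}N)^{-1/2}$ (Mogul'skii, 1980), but its integrand is an indicator and is not Lipschitz. To our knowledge, lower envelopes have not been determined for the class of Lipschitz stochastic programmes.

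In this paper we determine them in the worst case over this class, see Table 1. The answer depends on the dimension, which does not appear in the rates above. For optimal values it is decided by

$$I_n(\psi):=\begin{cases}\displaystyle\int_1^\infty t\,\psi(t)^2\,dt,&n=1,\\[2mm]\displaystyle\int_1^\infty\frac{\psi(t)^2}{\operatorname{Log}\big(1/(t\psi(t)^2)\big)}\,dt,&n=2,\\[3mm]\displaystyle\int_1^\infty\psi(t)^n\,dt,&n\ge3.\end{cases}\tag{3}$$

| Error of | Assumptions (Section 3.1) | Rate in Banholzer et al (2022) | Worst-case lower envelope |
|---|---|---|---|
| values | (A1)–(A2) | $O(b_N)$ | $\psi(\operatorname{LLog}N)/\sqrt N$ is possible iff $I_n(\psi)<\infty$ |
| solutions | also (B1)–(B2) | $O(\sqrt{b_N})$ | exact order $N^{-1/2}(\operatorname{LLog}N)^{-1/n}$ |
| solutions | also (A3), (A1')–(A2'), (B2') | $O(b_N)$ | $N^{-1/2}(\operatorname{Log}N)^{-\beta}$ is impossible for small $\beta>0$ |

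Table 1: The results of Theorems 1, 2 and 3. The function $\psi$ is positive and nonincreasing.

The main tool is a small ball estimate for Gaussian fields on a cube that are Lipschitz in mean square. The entropy bound of Talagrand (1993), in the form given by Ledoux (1996, p. 257), yields $-\log\mathbb P(\|Z\|_\infty\le\epsilon)=O(\epsilon^{-n})$ for such fields. Chen and Li (2003) and Aurzada (2009) estimate small ball probabilities through derivatives when $n=1$. Mourtada (2026) characterises general small ball probabilities through the geometry of the convexified index set. What we need is an explicit restriction across scales. We show that no field in our class attains the order $\epsilon^{-n}$, and we find the exact summability condition that the gains at different scales satisfy.

Section 2 contains this estimate, its transfer to sample averages and a matching construction. Section 3 derives the lower envelopes for optimal values and solutions. Section 4 gives implications for optimality gaps and confidence sets, and Section 5 concludes.

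## 2 Small Values of Lipschitz Random Fields

### 2.1 Notation and Basic Tools

Let $D=[0,1]^n$. We use $|\cdot|$ and $|\cdot|_\infty$ for the Euclidean and maximum norms of vectors, and $\|\cdot\|_\infty$ for the supremum norm of functions. Unless stated otherwise, $c,C,C_0,\dots$ are positive constants depending only on $n$. We put $m(N)=\lceil\operatorname{LLog}N\rceil$, so that for $m\ge2$,

$$m(N)=m\iff\exp(e^{m-1})<N\le\exp(e^m).$$

A *field* $Y(x)=Y(x,\xi)$ is continuous in $x$ and measurable in $\xi$. Its sample average is $\bar Y_N(x)=N^{-1}\sum_{i\le N}Y(x,\xi_i)$. A field on $D$ is *admissible with majorant* $H=H(\xi)$ if, for all $x,y\in D$,

$$\mathbb E[Y(x)]=0,\qquad|Y(x)|\le H,\qquad|Y(x)-Y(y)|\le H|x-y|,\qquad\mathbb E[H^2]\le1.$$

If $Z$ is a centred Gaussian process with the covariance of $Y$, we set

$$p_Y(\epsilon)=p_Z(\epsilon):=\inf_{F\subset D\text{ finite}}\mathbb P\Big(\max_{x\in F}|Z(x)|\le\epsilon\Big).$$

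We use three facts about centred Gaussian vectors $W,W'$ in $\mathbb R^d$ and closed convex symmetric sets $A,A'$.

- *Anderson's inequality* (Anderson, 1955). If $\operatorname{Cov}W'\preceq\operatorname{Cov}W$, then $\mathbb P(W'\in A)\ge\mathbb P(W\in A)$.
- *The correlation inequality* (Royen, 2014). We have $\mathbb P(W\in A\cap A')\ge\mathbb P(W\in A)\,\mathbb P(W\in A')$.
- *Concentration* (Ledoux, 1996). If $S$ is a supremum of linear functionals of $W$ with variances at most $\sigma^2$, then $\mathbb P(S>\mathbb E[S]+t\sigma)\le e^{-t^2/2}$ for $t>0$.

The next two lemmas are standard.

**Lemma 1** *Let $Y$ be admissible, $T_N=\sqrt N\,\bar Y_N$ and $0<\delta\le\sqrt n$. Then*

$$\mathbb E\|T_N\|_\infty\le C,\qquad\mathbb E\sup_{|x-y|\le\delta}|T_N(x)-T_N(y)|\le C\sqrt\delta.$$

*Proof* Symmetrise with independent signs. Given the sample, the symmetrised process is sub-Gaussian for the metric $H_N|x-y|$, where $H_N^2=N^{-1}\sum_{i\le N}H(\xi_i)^2$. Dudley's bound (van der Vaart and Wellner, 1996, Lemma 2.3.1 and Corollary 2.2.8) estimates the second expectation by $C\,\mathbb E[H_N]\int_0^\delta\sqrt{\log(C/u)}\,du\le C\sqrt\delta$. For the first, take $\delta=\sqrt n$ and use $\mathbb E|T_N(0)|\le1$. □

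**Lemma 2** *Let $U_1,\dots,U_N$ be i.i.d. centred vectors in $\mathbb R^d$ with finite third moments. Let $T=N^{-1/2}\sum_iU_i$, and let $W$ be centred Gaussian with the same covariance. Then, for $\epsilon>0$,*

$$\mathbb P(|T|_\infty\le\epsilon)\le\mathbb P(|W|_\infty\le2\epsilon)+Cd^3\epsilon^{-3}N^{-1/2}\,\mathbb E|U_1|_\infty^3,$$

*and the same holds with $T$ and $W$ interchanged. The constant $C$ is absolute.*

*Proof* Fix a smooth $\chi$ with $\mathbf 1_{[-1,1]}\le\chi\le\mathbf 1_{[-2,2]}$, and let $\Phi(y)=\prod_l\chi(y_l/\epsilon)$. Its third partial derivatives are bounded by $C\epsilon^{-3}$. In $\mathbb E[\Phi(T)]$, replace the $U_i$ one at a time by independent copies of $W$. The Taylor terms of order at most two agree, so each replacement costs at most

$$C\epsilon^{-3}N^{-3/2}d^3\max_l\big(\mathbb E|U_{1,l}|^3+\mathbb E|W_l|^3\big).$$

Finally, $\mathbb E|W_l|^3\le C(\mathbb E[U_{1,l}^2])^{3/2}\le C\,\mathbb E|U_1|_\infty^3$. □

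### 2.2 Gaussian Small Ball Probabilities

The three cases in (3) come from the function $\omega$ on $[0,1]$ defined by $\omega(0)=0$ and

$$\omega(a)=\sqrt a\quad(n=1),\qquad\omega(a)=\sqrt{a\log(e/a)}\quad(n=2),\qquad\omega(a)=a^{1/n}\quad(n\ge3).$$

It is continuous, increasing and concave, with $a\le\omega(a)\le1$. It measures how much a function with slope at most one and mean squared slope $a$ can oscillate on a unit cube. For $n=2$, the following lemma is a logarithmic inequality of the type of Brezis and Wainger (1980).

**Lemma 3** *Let $0<r\le\ell$ and $a\in(0,1]$. If $u$ is Lipschitz on a box $Q$ with side lengths in $[r,2r]$, then*

$$\sup_Qu-\inf_Qu\le C\ell\,\omega(a)\Big(1+\frac1{a\ell^n}\int_Q\big(|\nabla u|^2+|\nabla u|^{n+1}\big)\Big).$$

*Proof* Let $u_Q$ be the mean of $u$ on $Q$. By Gilbarg and Trudinger (2001, Lemma 7.16),

$$|u(x)-u_Q|\le C\int_Q|\nabla u(y)|\,|x-y|^{1-n}\,dy.$$

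Put $\delta=\ell a^{1/n}$ and $J_q=\delta^{-n}\int_Q|\nabla u|^q$. By Hölder's inequality, the region $|x-y|\le\delta$ contributes at most $C\delta J_{n+1}^{1/(n+1)}$, and $\delta\le\ell\omega(a)$. By the Cauchy–Schwarz inequality, the rest contributes at most

$$CJ_2^{1/2}\Big(\delta^n\int_\delta^{2\sqrt n\,\ell}s^{1-n}\,ds\Big)^{1/2}\le CJ_2^{1/2}\,\ell\,\omega(a).$$

Now use $J_q^{1/q}\le1+J_q$. □

**Proposition 1** *Let $Z$ be a centred Gaussian process on $D$ with $\mathbb E[Z(x)^2]\le1$ and $\mathbb E[(Z(x)-Z(y))^2]\le|x-y|^2$. There are numbers $\bar a_k\in[2^{-k}/6,1]$ with $\sum_{k\ge0}\bar a_k\le3n+2$ such that*

$$p_Z\big(C_0\,2^{-k}\omega(\bar a_k)\big)\ge\exp(-C_0\,2^{kn}),\qquad k\ge0.$$

*Proof* We split $Z$ into independent pieces of finite rank, whose gradient energies are summable, and estimate each piece separately.

*Step 1: the decomposition.* Let $\mathcal H$ be the closed linear span of the $Z(x)$ in $L_2$. For $\zeta\in\mathcal H$, the function $u_\zeta(x)=\mathbb E[\zeta Z(x)]$ is Lipschitz with constant $\|\zeta\|_{L_2}$. For an orthonormal sequence $(\zeta_i)$, Bessel's inequality gives $\sum_i(u_{\zeta_i}(x)-u_{\zeta_i}(y))^2\le|x-y|^2$. Applying Fatou's lemma to the difference quotients in each coordinate direction yields

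$$\sum_i|\nabla u_{\zeta_i}|^2\le n\quad\text{almost everywhere.}\tag{4}$$

Hence $\zeta\mapsto\nabla u_\zeta$ is a Hilbert–Schmidt operator from $\mathcal H$ to $L_2(D;\mathbb R^n)$. Its singular values $\lambda_1\ge\lambda_2\ge\dots$, padded with zeros if necessary, satisfy $\sum_i\lambda_i^2\le n$.

Let $E_0=\{0\}$. For $j\ge1$, let $E_j\subset\mathcal H$ be spanned by the first $2^{jn}$ singular vectors (all of them if there are fewer) and the variables $\int_QZ(x)\,dx$, where $Q$ runs through the dyadic cubes of side $2^{-j}$. These spaces increase, and $Z(x)$ is within $\sqrt n\,2^{-j}$ of $E_j$.

For $j\ge0$, let $Z_j(x)$ be the projection of $Z(x)$ onto $\mathcal H_j=E_{j+1}\ominus E_j$. The processes $Z_j$ are independent, and $Z(x)=\sum_jZ_j(x)$ almost surely for each $x$. Moreover, $Z_j=\sum_\zeta\zeta u_\zeta$, summed over an orthonormal basis of $\mathcal H_j$, and $\dim\mathcal H_j\le C2^{jn}$.

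Put $v_j(x)=\mathbb E|\nabla Z_j(x)|^2$, so that $\sum_jv_j\le n$ almost everywhere by (4). Define

$$a_j=\min\Big\{1,\ 2^{-j}+2^{jn}\lambda_{2^{jn}}^2+\int_Dv_j\Big\},\qquad s_j=2^{-j}\omega(a_j).$$

Monotonicity gives $\sum_j2^{jn}\lambda_{2^{jn}}^2\le2n$, and therefore $\sum_ja_j\le3n+2$. Both $2^{jn}\lambda_{2^{jn}}^2$ and $\int_Dv_j$ are at most $n$, and hence at most $na_j$.

*Step 2: pointwise variances.* Let $j\ge1$ and let $\zeta\in\mathcal H_j$ be a unit vector. As $\zeta\perp E_j$, the function $u_\zeta$ has mean zero on every dyadic cube of side $2^{-j}$, and

$$\int_D|\nabla u_\zeta|^{n+1}\le\int_D|\nabla u_\zeta|^2\le\lambda_{2^{jn}}^2\le na_j2^{-jn}.$$

Lemma 3 gives $\|u_\zeta\|_\infty\le Cs_j$. Taking the supremum over $\zeta$, we obtain

$$\mathbb E[Z_j(x)^2]\le Cs_j^2,\qquad x\in D.\tag{5}$$

This also holds for $j=0$, because $s_0=1$.

*Step 3: an adapted covering.* We cover $D$ by boxes of equal energy, an idea going back to Birman and Solomjak (1967) and Rozenblum (1972). The measure $\mu=(v_j+a_j)\,dx$ on $D$ has mass at most $(n+1)a_j$. By continuity, for each $x\in D$ there is $r\in(0,2^{-j}]$ such that the box $\{y\in D:|y-x|_\infty\le r\}$ has $\mu$-measure $a_j2^{-jn}$. Its side lengths lie in $[r,2r]$.

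By Besicovitch's theorem (de Guzmán, 1975, Chapter I), a family containing a cube centred at each point of a bounded set has a subfamily that covers the set with multiplicity at most $C$. Thus at most $C2^{jn}$ of our boxes cover $D$. On each such box $Q$, equivalence of Gaussian moments and $v_j\le n$ give

$$\mathbb E\int_Q\big(|\nabla Z_j|^2+|\nabla Z_j|^{n+1}\big)\le C\int_Qv_j\le Ca_j2^{-jn}.$$

Lemma 3 and (5) imply $\mathbb E\sup_Q|Z_j|\le Cs_j$. By concentration and (5), there is $C_1$ with $\mathbb P(\sup_Q|Z_j|>C_1ts_j)\le e^{-t^2}$ for $t\ge1$. The correlation inequality now yields

$$\mathbb P(\|Z_j\|_\infty\le C_1ts_j)\ge\exp\big(-C2^{jn}e^{-t^2}\big),\qquad t\ge1.\tag{6}$$

Shrinking a Borel set in $\mathbb R^d$ by a factor $t\le1$ multiplies its standard Gaussian measure by at least $t^d$. So (6) with $t=1$ also gives

$$\mathbb P(\|Z_j\|_\infty\le C_1ts_j)\ge\exp\big(-C2^{jn}\log(e/t)\big),\qquad0<t\le1.\tag{7}$$

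*Step 4: summation.* Given $k$, put

$$t_j=2^{j-k-|j-k|/2},\qquad\bar a_k=\frac16\sum_{j\ge0}2^{-|j-k|/2}a_j.$$

Since $\sum_{i\in\mathbb Z}2^{-|i|/2}<6$, the numbers $\bar a_k$ satisfy the stated bounds. Concavity of $\omega$ gives

$$\sum_jt_js_j=2^{-k}\sum_j2^{-|j-k|/2}\omega(a_j)\le6\cdot2^{-k}\omega(\bar a_k).$$

By independence, (6) and (7), the probability that $\|Z_j\|_\infty\le C_1t_js_j$ for all $j$ is at least

$$\exp\Big(-C\sum_{j<k}2^{jn}(1+k-j)-C\sum_{j\ge k}2^{jn}e^{-2^{j-k}}\Big)\ge\exp(-C2^{kn}).\qquad\square$$

### 2.3 Recurrence and Escape

Under second moments alone, the error in the central limit theorem can exceed the small probabilities of Proposition 1. After truncation, however, the errors are summable along geometrically growing sample sizes. This principle goes back to Friedman et al (1966); see also Jain and Pruitt (1975) for Chung's law under second moments. Throughout, let $\kappa=1/(30n)$.

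**Proposition 2** *Let $Y^{(N)}$, $N\in\mathbb N$, be admissible fields with a common majorant $H$. Let $M\subset\mathbb N$ be infinite, and let $\epsilon_m\in[e^{-\kappa m/4},1]$ for $m\in M$. Suppose that*

$$p_{Y^{(N)}}(\epsilon_m)\ge e^{-\kappa m}\quad\text{whenever }m(N)=m\in M.$$

*Then, almost surely, there are infinitely many $N$ with $m(N)\in M$ and $\sqrt N\,\|\bar Y^{(N)}_N\|_\infty\le5\epsilon_{m(N)}$.*

*Proof* Put $\Lambda(\nu)=\mathbb E\min\{H^3/\sqrt\nu,\,H\sqrt\nu\}$. We first show that every admissible $Y$ with majorant $H$ satisfies

$$\mathbb P\big(\sqrt\nu\,\|\bar Y_\nu\|_\infty\le4\epsilon\big)\ge p_Y(\epsilon)-C\delta^{-3n}\epsilon^{-3}\Lambda(\nu)-C\epsilon^{-1}\sqrt\delta\tag{8}$$

for $\nu\in\mathbb N$ and $\epsilon,\delta\in(0,1]$.

Let $U$ be the vector of values of $Y$ on a $\delta$-net of $D$ with at most $C\delta^{-n}$ points. Let $U'$ be $U\mathbf 1_{\{H\le\sqrt\nu\}}$ minus its mean, and let $U''=U-U'$. Denote the corresponding normalised sums of $\nu$ copies by $T'$ and $T''$. Then

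$$\operatorname{Cov}U'\preceq\operatorname{Cov}U,\qquad\mathbb E|U'|_\infty^3\le8\sqrt\nu\,\Lambda(\nu),\qquad\mathbb E|T''|_\infty\le2\Lambda(\nu).$$

By Lemma 2 and Anderson's inequality,

$$\mathbb P(|T'|_\infty\le2\epsilon)\ge p_Y(\epsilon)-C\delta^{-3n}\epsilon^{-3}\Lambda(\nu).$$

Markov's inequality at level $\epsilon$, applied to $|T''|_\infty$ and to the modulus in Lemma 1, completes the proof of (8).

Now let $N_k=2^{k^2}$ and $\nu_k=N_k-N_{k-1}$. Since $\nu_{k+1}\ge4\nu_k$, summing two geometric series inside the expectation gives $\sum_k\Lambda(\nu_k)\le4\mathbb E[H^2]\le4$. For large $m$, the set $K_m=\{k:m(N_k)=m\}$ has at least $ce^{m/2}$ elements. For $m\in M$ and $k\in K_m$, consider the independent events

$$A_k=\Big\{\Big\|\sum_{N_{k-1}<i\le N_k}Y^{(N_k)}(\cdot,\xi_i)\Big\|_\infty\le4\epsilon_m\sqrt{N_k}\Big\}.$$

For large $m\in M$, inequality (8) with $\delta=e^{-3\kappa m}$ gives

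$$\sum_{k\in K_m}\mathbb P(A_k)\ge ce^{m/2}\big(e^{-\kappa m}-Ce^{-5\kappa m/4}\big)-Ce^{m/3}.$$

The right-hand side tends to infinity. By the Borel–Cantelli lemma, infinitely many $A_k$ occur almost surely.

Finally, Lemma 1 and $\epsilon_m^{-1}\le e^m\le Ck^2$ give

$$\mathbb P\Big(\Big\|\sum_{i\le N_{k-1}}Y^{(N_k)}(\cdot,\xi_i)\Big\|_\infty>\epsilon_m\sqrt{N_k}\Big)\le Ck^22^{-k}.$$

This is summable, and the claim follows. □

In the opposite direction, $4m(N)$ nondegenerate coordinates suffice to keep a sample average away from zero.

**Proposition 3** *For all large $m$, let $U^{(m)}(\xi)$ be a centred random vector in $[-1,1]^{4m}$ with $\operatorname{Cov}U^{(m)}\succeq\epsilon_m^2\,\mathrm{Id}$, where $\epsilon_m\ge e^{-m/4}$. Then, almost surely, for all large $N$,*

$$\Big|\sum_{i\le N}U^{(m(N))}(\xi_i)\Big|_\infty\ge\tfrac18\,\epsilon_{m(N)}\sqrt N.$$

*Proof* Fix a large $m$ and write $S_N=\sum_{i\le N}U^{(m)}(\xi_i)$. A Gaussian vector $W$ with the covariance of $U^{(m)}$ has density at most $(2\pi\epsilon_m^2)^{-2m}$. Hence $\mathbb P(|W|_\infty\le\epsilon_m/2)\le(2\pi)^{-2m}\le e^{-3m}$. If $m(N')=m$, then $N'>\exp(e^{m-1})$, and Lemma 2 gives

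$$\mathbb P\big(|S_{N'}|_\infty\le\tfrac14\epsilon_m\sqrt{N'}\big)\le2e^{-3m}.$$

By the maximal form of the inequality of Hoeffding (1963),

$$\mathbb P\Big(\max_{N'\le N\le(1+e^{-m})N'}|S_N-S_{N'}|_\infty>\tfrac1{12}\epsilon_m\sqrt{N'}\Big)\le8m\exp(-e^{m/2}/288).$$

Outside these two events, $|S_N|_\infty\ge\epsilon_m\sqrt{N'}/6\ge\epsilon_m\sqrt N/8$ on the whole interval $[N',(1+e^{-m})N']$. At most $3e^{2m}$ such intervals cover $\{N:m(N)=m\}$. The resulting failure probabilities are summable in $m$. □

### 2.4 An Extremal Random Field

We now show that Proposition 1 is sharp, even for covariances of fields with a deterministic Lipschitz constant. In all our examples, $\xi$ is uniform on $[0,1]$, so that its binary digits provide countably many independent fair signs.

**Proposition 4** *There is an integer $B=B(n)\ge2$ with the following property. For every summable sequence $(a_j)$ in $(0,1]$, there is a centred field $Y$ on $D$ whose paths are 2-Lipschitz and vanish on $\partial D$, together with finite sets $F_j\subset D$, such that for all large $j$,*

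$$\#F_j\ge B^{jn}/4,\qquad\operatorname{Cov}\big((Y(x))_{x\in F_j}\big)\succeq\big(B^{-j}\omega(a_j)/12\big)^2\,\mathrm{Id}.$$

*Proof* We add spikes with random signs at all scales, and omit a spike wherever the slope is already large.

*Step 1: the spikes.* The cubes of *level* $j$ are the $B^{jn}$ grid cubes of side $\ell=B^{-j}$ in $D$. For such a cube $Q$ with centre $z_Q$, write $a=a_j$ and $P_r(x)=(1-|x-z_Q|_\infty/r)_+$. Define

$$\varphi_Q=\begin{cases}\frac12\ell\sqrt a\,P_{\ell/2},&n=1,\\[1mm]w\sum_{i=1}^KP_{r_i},\quad r_i=2^{-i}\ell,\ \ w=\frac14\ell\sqrt{a/K},&n=2,\\[1mm]rP_r,\quad r=\frac12\ell a^{1/n},&n\ge3,\end{cases}$$

where $K$ is the largest integer with $4^{K-1}a\le1$. For $n=2$, this is a piecewise linear version of the truncated logarithm of Moser (1971). Each $\varphi_Q$ vanishes outside the interior of $Q$, and

$$|\nabla\varphi_Q|\le1,\qquad\int|\nabla\varphi_Q|^2\le a\ell^n,\qquad\varphi_Q(z_Q)\ge\ell\,\omega(a)/8.\tag{9}$$

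This is immediate for $n\ne2$. For $n=2$, the slope is at most $2w/r_i\le1$ on the region where exactly $P_{r_1},\dots,P_{r_i}$ are positive. That region has area at most $4r_i^2$, so the integral is at most $16Kw^2=a\ell^2$. The height is $Kw=\ell\sqrt{aK}/4$, and $\log(e/a)\le3K$.

*Step 2: regular cubes.* Call a cube of level $k$ *regular* if all spikes of lower levels are affine on it. The creases of $P_r$ lie in at most $C$ pieces of hyperplanes of diameter at most $Cr$. Thus $P_r$ fails to be affine on at most $C(1+rB^k)^{n-1}$ cubes of level $k$.

It follows that a spike of level $j<k$ fails to be affine on at most $CB^{(k-j)(n-1)}$ cubes of level $k$, with $C$ independent of $B$. For $n=2$, sum the geometric series over $r_i\ge B^{-k}$, and note that the supports of the remaining $P_{r_i}$ together meet at most $C$ cubes. The proportion of irregular cubes at any level is therefore at most $C\sum_{i\ge1}B^{-i}$. Fix $B$ so that this is at most $1/2$.

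*Step 3: the field.* Choose $j_0$ with $\sum_{j\ge j_0}a_j\le1/8$, and independent signs $\sigma_Q$. Starting from $Y_{j_0-1}=0$, set

$$Y_j=Y_{j-1}+\sum_{Q\text{ of level }j}\eta_Q\varphi_Q.$$

Here $\eta_Q=\sigma_Q$ if $Q$ is regular and the constant gradient of $Y_{j-1}$ on $Q$ has norm at most one, and $\eta_Q=0$ otherwise. By induction, every $Y_j$ is 2-Lipschitz. Since $\|Y_j-Y_{j-1}\|_\infty\le B^{-j}$, the $Y_j$ converge uniformly to a 2-Lipschitz field $Y$ that vanishes on $\partial D$.

Each $\eta_Q$ is $\sigma_Q$ times a function of signs of lower levels, so the $\eta_Q$ are centred and uncorrelated. By (9), $\mathbb E\int_D|\nabla Y_{j-1}|^2\le1/8$. Markov's inequality then gives

$$\sum_{Q\text{ regular of level }j}\mathbb P(\eta_Q=0)\le B^{jn}\,\mathbb E\int_D|\nabla Y_{j-1}|^2\le B^{jn}/8.$$

Hence at least $B^{jn}/4$ cubes of level $j$ satisfy $\mathbb E[\eta_Q^2]\ge1/2$. Let $F_j$ be the set of their centres. For real coefficients $t_x$, keeping only these cubes in the sum over $Q$ gives

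$$\operatorname{Var}\Big(\sum_{x\in F_j}t_xY(x)\Big)=\sum_Q\mathbb E[\eta_Q^2]\Big(\sum_{x\in F_j}t_x\varphi_Q(x)\Big)^2\ge\frac{B^{-2j}\omega(a_j)^2}{128}\sum_{x\in F_j}t_x^2.\qquad\square$$

*Remark 1* Since $\bar a_k\to0$, Proposition 1 implies $-\log p_Z(\epsilon)=o(\epsilon^{-n})$. Conversely, bounding the Gaussian density on $F_j$ shows that the field of Proposition 4 has $p_Y(B^{-j}\omega(a_j)/24)\le\exp(-cB^{jn})$ for large $j$. Summability of the $\bar a_k$ therefore cannot be strengthened to any prescribed faster decay.

## 3 Lower Envelopes

### 3.1 Assumptions and Known Rates

We use the assumptions of Banholzer et al (2022), with their labels.

- **(A1)** $\mathbb E[h(x_0,\xi)^2]<\infty$ for some $x_0\in\mathcal X$.
- **(A2)** Almost surely, $h(\cdot,\xi)$ is Lipschitz on $\mathcal X$ with a measurable constant $G=G(\xi)\in L_2$.
- **(B1)** Problem (1) has exactly one solution $x^*$.
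- **(B2)** For some $\alpha>0$ and some neighbourhood $V$ of $x^*$, we have $f(x)-f^*\ge\alpha|x-x^*|^2$ on $\mathcal X\cap V$.

Their smooth setting adds the following.

- **(A3)** Almost surely, $h(\cdot,\xi)$ is continuously differentiable on a neighbourhood of $\mathcal X$.
- **(A1')–(A2')** The components of $\nabla_xh$ satisfy (A1)–(A2).
- **(B2')** Condition (B2) holds with $\mathcal X\cap V$ star-shaped about $x^*$.

Under (A1)–(A2), their Lemma 1 and Theorem 4 give

$$|\hat f_N^*-f^*|\le\|\hat f_N-f\|_\infty=O(b_N)\quad\text{almost surely.}\tag{10}$$

If (B1)–(B2) also hold, it follows by compactness that $\widehat{\mathcal X}_N^*\subset V$ for all large $N$, almost surely.

To apply Section 2, discard the null set in (A2) and extend $h$ to $\mathbb R^n$ by

$$\tilde h(x,\xi)=\min_{y\in\mathcal X}\{h(y,\xi)+G(\xi)|x-y|\}.$$

We call $Y=\tilde h-\mathbb E[\tilde h]$ the *noise field*. It has Lipschitz constant $\tilde G=G+\mathbb E[G]$, and $\bar Y_N=\hat f_N-f$ on $\mathcal X$. Its restriction to any cube becomes admissible after an affine change of variables and division by a constant.

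### 3.2 Lower Envelope of Optimal Values

We first express the test (3) in terms of $\omega$.

**Lemma 4** *Let $\psi:[1,\infty)\to(0,\infty)$ be nonincreasing, $B\ge2$ and $\theta>0$. For large $j$, put $c_j=B^j\psi(\theta B^{jn})$. The following are equivalent:*

*(i) $I_n(\psi)<\infty$;*

*(ii) $c_j=O(\omega(a_j))$ for some summable sequence $(a_j)$ in $(0,1]$;*

*(iii) $c_j=o(\omega(a_j))$ for some summable sequence $(a_j)$ in $(0,1]$.*

*Proof* Let $\gamma(s)$ be $s^2$, $s^2/\operatorname{Log}(s^{-2})$ or $s^n$, according as $n=1$, $n=2$ or $n\ge3$. Then

$$I_n(\psi)=\int_1^\infty\gamma\big(t^{1/n}\psi(t)\big)\,\frac{dt}t.$$

The function $\gamma$ is increasing, $\gamma(2s)\le C\gamma(s)$, and $ca\le\gamma(\omega(a))\le Ca$ on $(0,1]$. For $\theta B^{jn}\le t\le\theta B^{(j+1)n}$, the number $t^{1/n}\psi(t)$ lies between $\theta^{1/n}c_{j+1}/B$ and $\theta^{1/n}Bc_j$. So (i) is equivalent to $\sum_j\gamma(c_j)<\infty$, and (ii) implies (i).

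If (i) holds, then $\sum_j\gamma(Lc_j)<\infty$ for every $L$. Hence $\sum_j\gamma(L_jc_j)<\infty$ for some sequence $L_j\to\infty$. Taking $a_j=\omega^{-1}(L_jc_j)$ for large $j$ gives (iii), which implies (ii). □

**Theorem 1** *Let $n\ge1$, and let $\psi:[1,\infty)\to(0,\infty)$ be nonincreasing.*

*a) If $I_n(\psi)<\infty$, there is a problem on $\mathcal X=[-1,1]^n$ satisfying (A1)–(A2) and (B1), with $h$ bounded, $G$ constant and $f$ convex, such that*

$$\lim_{N\to\infty}\frac{\sqrt N\,(f^*-\hat f_N^*)}{\psi(\operatorname{LLog}N)}=\infty\quad\text{almost surely.}$$

*b) If $I_n(\psi)=\infty$, every problem in $\mathbb R^n$ satisfying (A1)–(A2) has*

$$\liminf_{N\to\infty}\frac{\sqrt N\,|\hat f_N^*-f^*|}{\psi(\operatorname{LLog}N)}=\liminf_{N\to\infty}\frac{\sqrt N\,\|\hat f_N-f\|_\infty}{\psi(\operatorname{LLog}N)}=0\quad\text{almost surely.}$$

*Proof* a) Take $B$ from Proposition 4, $\theta=B^{-n}/32$, and $(a_j)$ from Lemma 4(iii). Enlarging $a_j$, we may assume $a_j\ge B^{-j}$. Let $Y$ be the field of Proposition 4. It is 2-Lipschitz and vanishes on $\partial D$, so $|Y|\le1$.

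For large $m$, let $j=j(m)$ be the least integer with $B^{jn}\ge16m$, and let $U^{(m)}$ consist of the values of $Y$ at $4m$ points of $F_j$. Proposition 3 applies with $\epsilon_m=B^{-j}\omega(a_j)/12\ge cm^{-2}$. Thus, almost surely,

$$\|\bar Y_N\|_\infty\ge e_N:=\frac{\epsilon_{m(N)}}{8\sqrt N}\quad\text{for all large }N.\tag{11}$$

For $m=m(N)$ we have $\operatorname{LLog}N\ge m/2\ge\theta B^{jn}$. By monotonicity of $\psi$ and Lemma 4(iii),

$$A_N:=\frac{\sqrt N\,e_N}{\psi(\operatorname{LLog}N)}\to\infty.$$

It remains to turn (11) into an error of the optimal value for a problem with a unique solution. For $q\ge1$ let $D_q=[2^{-q},2^{1-q}]^n$. Define

$$\tilde Y(x)=2^{-q}\,Y\big(2^qx-(1,\dots,1)\big),\qquad\tilde Y(-x)=-\tilde Y(x)\qquad(x\in D_q),$$

and put $\tilde Y=0$ elsewhere. The cubes $\pm D_q$ have disjoint interiors and $\tilde Y$ vanishes on their boundaries, so $\tilde Y$ is 2-Lipschitz.

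Choose positive integers $q_N\to\infty$ with $2^{-q_N}A_N\to\infty$. Each value $q$ is taken by only finitely many $q_N$. We can therefore choose a nonincreasing sequence $\delta_q\in(0,1]$ with $\delta_{q_N}\le2^{-q_N-1}e_N$ for all large $N$. Set

$$f(x)=\sum_{i\ge1}2^{-i}\delta_i\big(|x|_\infty-2^{-i}\big)_+,\qquad h(x,\xi)=f(x)+\tilde Y(x,\xi).$$

Then $h$ is bounded, (A2) holds with $G=3$, and $f=\mathbb E[h]$ is convex with unique minimiser $0$ and $f^*=0$. On $\pm D_q$ only the terms $i\ge q$ contribute, so $f\le\delta_q$ there. Since $\tilde Y$ is odd, minimising over $\pm D_{q_N}$ and using (11) gives

$$\hat f_N^*\le\delta_{q_N}-2^{-q_N}\|\bar Y_N\|_\infty\le-2^{-q_N-1}e_N$$

for all large $N$, almost surely. This proves a).

b) Let $Y$ be the noise field on a cube containing $\mathcal X$, rescaled to be admissible. Apply Proposition 1 to the Gaussian process with its covariance. Fix an integer $\theta\ge C_0/\kappa$, and put

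$$m_k=\theta2^{kn},\qquad\epsilon_{m_k}=C_0\,2^{-k}\omega(\bar a_k).$$

Then $p_Y(\epsilon_{m_k})\ge e^{-\kappa m_k}$. Since $\bar a_k\ge2^{-k}/6$, we also have $\epsilon_{m_k}\in[e^{-\kappa m_k/4},1]$ for large $k$.

The sequence $(\bar a_k)$ is summable and $I_n(\psi)=\infty$. By Lemma 4 with $B=2$, there is an infinite set $M\subset\{m_k\}$ along which $\epsilon_m/\psi(m)\to0$. Proposition 2, with $Y^{(N)}=Y$, gives almost surely infinitely many $N$ with $m=m(N)\in M$ and

$$\frac{\sqrt N\,\|\bar Y_N\|_\infty}{\psi(\operatorname{LLog}N)}\le\frac{5\epsilon_m}{\psi(m)}.$$

Together with the inequality in (10), this proves b). □

**Corollary 1** *Let $\beta\ge0$. There is a problem in $\mathbb R^n$ satisfying (A1)–(A2) with*

$$|\hat f_N^*-f^*|\ge N^{-1/2}(\operatorname{LLog}N)^{-1/n}(\operatorname{LLLog}N)^{-\beta}$$

*for all large $N$, almost surely, if and only if $\beta>1/\max\{n,2\}$.*

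*Proof* Apply Theorem 1 to $\psi(t)=t^{-1/n}(\operatorname{Log}t)^{-\beta}$. □

*Remark 2* The logarithm in $I_2$ matters. For $\psi(t)=(t\operatorname{Log}t)^{-1/2}(\operatorname{LLog}t)^{-\beta}$ with $0<\beta\le1/2$, we have $I_2(\psi)<\infty$ although $\int_1^\infty\psi^2=\infty$.

### 3.3 Lower Envelope of Optimal Solutions

#### 3.3.1 Lipschitz Integrands

Under quadratic growth, different sample sizes probe the integrand at different distances from $x^*$. An example can then use the full Lipschitz constant at each distance, and the integral test is replaced by an exact order.

**Theorem 2** *For each $n\ge1$ there are constants $c,C>0$, depending only on $n$, such that the following hold.*

*a) There is a problem on $\mathcal X=[-1,1]^n$ with $f(x)=|x|^2$ and with $h(\cdot,\xi)-f$ uniformly bounded and 1-Lipschitz, so that (A1)–(A2) and (B1)–(B2) hold, for which*

$$\liminf_{N\to\infty}\sqrt N\,(\operatorname{LLog}N)^{1/n}\min_{x\in\widehat{\mathcal X}_N^*}|x-x^*|\ge c\quad\text{almost surely.}$$

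*b) Every problem in $\mathbb R^n$ satisfying (A1)–(A2) and (B1)–(B2) has*

$$\liminf_{N\to\infty}\sqrt N\,(\operatorname{LLog}N)^{1/n}\max_{x\in\widehat{\mathcal X}_N^*}|x-x^*|\le\frac{C\,\|G\|_{L_2}}\alpha\quad\text{almost surely.}$$

*Proof* a) For $i,k\ge1$ put

$$M_k=\log(k+2),\qquad\rho_{i,k}=2^{-k-2}\Big(\frac{M_k}{(M_k+i)^2}\Big)^{1/n}.$$

Since $3/4\le M_{k-1}/M_k\le1$ for $k\ge2$, we have

$$\rho_{i,k-1}\ge\tfrac32\,\rho_{i,k}.\tag{12}$$

Moreover, $\sum_i(4\rho_{i,k})^n\le2^{-kn}$. Hence $D_k=[2^{-k},2^{1-k}]^n$ contains cubes $Q_{i,k}$, $i\ge1$, of side $2\rho_{i,k}$ with disjoint interiors. To place them, round the sides up to powers of two and insert them as dyadic subcubes in decreasing order of size. Denote their centres by $z_{i,k}$.

Let $\sigma_1,\sigma_3,\dots$ be independent signs, let $\sigma_{2i}=-\sigma_{2i-1}$, and set

$$h(x,\xi)=|x|^2+\sum_{i,k\ge1}\sigma_i(\xi)\big(\rho_{i,k}-|x-z_{i,k}|_\infty\big)_+.$$

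The summands are 1-Lipschitz and are nonzero on disjoint open cubes, so the sum is bounded and 1-Lipschitz. Also $f(x)=|x|^2$ and $x^*=0$. Let $\bar\sigma_{i,N}$ be the sample average of $\sigma_i$.

We first bound $\hat f_N^*$. Write $m=m(N)$ and apply Proposition 3 to $(\sigma_1,\sigma_3,\dots,\sigma_{8m-1})$. Almost surely, for every large $N$ there is $i\le8m$ with $\bar\sigma_{i,N}\le-1/(8\sqrt N)$. Put

$$c_1=\frac1{800},\qquad\tau=\frac{c_1m^{-1/n}}{64n\sqrt N},$$

and choose $k$ with $\tau/2<2^{-k}\le\tau$. For large $N$ we have $m/2\le M_k\le2m$, so $\rho_{i,k}\ge c_12^{-k}m^{-1/n}$. Therefore

$$\hat f_N^*\le\hat f_N(z_{i,k})\le4n\,4^{-k}-8n\tau2^{-k}\le-2n\tau^2.\tag{13}$$

Now let $\hat x\in\widehat{\mathcal X}_N^*$ be arbitrary. Since $\hat f_N(\hat x)<0$, there are indices, again called $i$ and $k$, with $\hat x\in Q_{i,k}$ and $t:=-\bar\sigma_{i,N}>0$. If $k=1$, then $|\hat x|\ge1/2$. If $k\ge2$, we compare $\hat x$ with $z_{i,k-1}$, which carries the same sign and satisfies $|z_{i,k-1}|\le4|\hat x|$. By (12),

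$$-t\rho_{i,k}\le\hat f_N^*\le\hat f_N(z_{i,k-1})\le16|\hat x|^2-\tfrac32t\rho_{i,k}.$$

Thus $-\hat f_N^*\le t\rho_{i,k}\le32|\hat x|^2$. With (13) we obtain $|\hat x|\ge\tau/4$, which proves a).

b) Assume $x^*=0$ and $\|G\|_{L_2}>0$, since otherwise $\mathcal X$ is a single point. Let $Y$ be the noise field minus its value at $0$. An inversion lets us treat all points outside a ball at once. For $r>0$ and $w\ne0$, put

$$w^\circ=w/|w|^2,\qquad Y^{[r]}(w)=r^{-1}|w|^2\,Y(rw^\circ),\qquad Y^{[r]}(0)=0.$$

Then $|Y^{[r]}(w)|\le\tilde G|w|$. For $0<|w|\le|v|$, the identity $|w^\circ-v^\circ|=|w-v|/(|w||v|)$ gives

$$|Y^{[r]}(w)-Y^{[r]}(v)|\le\tilde G|w|^2|w^\circ-v^\circ|+\tilde G\,\frac{|v|^2-|w|^2}{|v|}\le3\tilde G|w-v|.$$

Let $L=12\sqrt n\,\|G\|_{L_2}$ and identify $[-1,1]^n$ affinely with $D$. All the fields $Y^{[r]}/L$ are then admissible with the common majorant $6\sqrt n\,\tilde G/L$.

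Apply Proposition 1 with the largest $k$ such that $C_02^{kn}\le\kappa m$, and use $\omega\le1$. For large $m$ and all $r$, this gives $p_{Y^{[r]}/L}(\epsilon_m)\ge e^{-\kappa m}$ with $\epsilon_m=C_2m^{-1/n}$. Put

$$r_N=\frac{6L\,\epsilon_{m(N)}}{\alpha\sqrt N}.$$

By Proposition 2, almost surely there are infinitely many $N$ with $\widehat{\mathcal X}_N^*\subset V$ and

$$\sup_{|w|\le1}\big|\bar Y_N^{[r_N]}(w)\big|<\alpha r_N.$$

Take such an $N$ and any $x\in\mathcal X\cap V$ with $|x|\ge r_N$. Choosing $w=r_Nx/|x|^2$ gives $|\bar Y_N(x)|<\alpha|x|^2$. By (B2),

$$\hat f_N(x)-\hat f_N(0)\ge\alpha|x|^2+\bar Y_N(x)>0.$$

All solutions of (2) therefore lie within $r_N$ of $x^*$, which proves b). □

#### 3.3.2 Integrands with Lipschitz Gradients

The objective and the feasible set in Theorem 2a) are very simple. The next result shows that the example needs a rough integrand.

**Theorem 3** *Suppose that (A1)–(A3), (A1')–(A2'), (B1) and (B2') hold. Then, for $0\le\beta<1/(120n^2)$,*

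$$\liminf_{N\to\infty}\sqrt N\,(\operatorname{Log}N)^\beta\max_{x\in\widehat{\mathcal X}_N^*}|x-x^*|=0\quad\text{almost surely.}$$

*Proof* Constants in this proof may depend on the problem. Let

$$R_N(x)=\frac1N\sum_{i\le N}\nabla_xh(x,\xi_i)-\mathbb E[\nabla_xh(x,\xi)].$$

For $\hat x\in\widehat{\mathcal X}_N^*\cap V$, we have $\alpha|\hat x-x^*|^2\le(\hat f_N-f)(x^*)-(\hat f_N-f)(\hat x)$. As in Banholzer et al (2022, Theorem 5), integration along the segment $[x^*,\hat x]\subset\mathcal X$ gives

$$\alpha|\hat x-x^*|\le\sup_{x\in[x^*,\hat x]}|R_N(x)|.\tag{14}$$

Applying (10) to the components of $\nabla_xh$, we see that almost surely all solutions eventually lie within $N^{-2/5}$ of $x^*$.

For $\delta=2^{-2l/5}$, the variables

$$N\sup\{|R_N(x)-R_N(x^*)|:x\in\mathcal X,\ |x-x^*|\le\delta\}$$

form a submartingale in $N$. By Doob's inequality and Lemma 1, their maximum over $N\le2^{l+1}$ exceeds $2^{2l/5}$ with probability at most $C2^{-l/10}$. We use this for $2^l\le N\le2^{l+1}$ and sum over $l$. With (14), almost surely for all large $N$,

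$$\alpha\max_{x\in\widehat{\mathcal X}_N^*}|x-x^*|\le|R_N(x^*)|+N^{-3/5}.$$

A positive multiple $Y$ of the linear field $x\mapsto x^\top(\nabla_xh(x^*,\xi)-\mathbb E[\nabla_xh(x^*,\xi)])$ on $D$ is admissible. The correlation inequality, applied to its $n$ coefficients, gives $p_Y(\epsilon)\ge c\epsilon^n$ for $\epsilon\le1$. Proposition 2 thus applies with $\epsilon_m=e^{-\kappa m/(4n)}$. Almost surely,

$$|R_N(x^*)|\le CN^{-1/2}(\operatorname{Log}N)^{-\kappa/(4n)}$$

infinitely often. Since $\kappa/(4n)=1/(120n^2)$, the claim follows. □

*Remark 3* We have not optimised $\beta$. For $n\ge3$, no more than a power of $\log N$ can be gained. Indeed, take $h(x,\xi)=|x-\xi|^2$ on $[-1,1]^n$ with $\xi$ standard normal. The solution is eventually the sample mean, and the test of Dvoretzky and Erdős (1951) excludes every $\beta>1/(n-2)$.

## 4 Further Implications

### 4.1 The Optimality Gap

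The optimality gap $\Gamma(\bar x)=f(\bar x)-f^*$ of a candidate $\bar x$ is commonly estimated by $\widehat\Gamma_N(\bar x)=\hat f_N(\bar x)-\hat f_N^*$, see Mak et al (1999). This estimator obeys the same test as the optimal value.

**Corollary 2** *Let $\psi$ be as in Theorem 1. There exist a problem in $\mathbb R^n$ satisfying (A1)–(A2) and a point $\bar x\in\mathcal X$ with*

$$|\widehat\Gamma_N(\bar x)-\Gamma(\bar x)|\ge\psi(\operatorname{LLog}N)/\sqrt N$$

*for all large $N$, almost surely, if and only if $I_n(\psi)<\infty$.*

*Proof* The left-hand side is at most $2\|\hat f_N-f\|_\infty$, so Theorem 1b) gives necessity. In the example of Theorem 1a) we have $h(0,\xi)=0$, and hence $\widehat\Gamma_N(0)-\Gamma(0)=f^*-\hat f_N^*$. □

### 4.2 Confidence Sets at Random Sample Sizes

Because the lower bounds hold for all large $N$, they also limit confidence sets whose sample size depends on the data.

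**Corollary 3** *Let $\nu_k$ be random sample sizes, not necessarily stopping times, with $\nu_k\to\infty$ almost surely. In the problem of Theorem 1a), for every $L>0$,*

$$\mathbb P\big(|\hat f_{\nu_k}^*-f^*|\le L\,\nu_k^{-1/2}\psi(\operatorname{LLog}\nu_k)\big)\to0.$$

*In the problem of Theorem 2a), with $c$ as there and $0<L<c$,*

$$\mathbb P\big(\operatorname{dist}(x^*,\widehat{\mathcal X}_{\nu_k}^*)\le L\,\nu_k^{-1/2}(\operatorname{LLog}\nu_k)^{-1/n}\big)\to0.$$

*Proof* In each case the event occurs for only finitely many $k$, almost surely. Dominated convergence gives the claim. □

## 5 Conclusion

We have determined how far the almost sure rates of Lipschitz sample average approximations can be improved along the best subsequence of sample sizes, in the worst case over all problems of a given dimension. For optimal values under (A1)–(A2), the answer is the integral test (3). For a unique solution with quadratic growth, it is the order $N^{-1/2}(\operatorname{LLog}N)^{-1/n}$. In both cases, the largest gain over $b_N$ that can be guaranteed is a factor $(\operatorname{LLog}N)^{1/2+1/n+o(1)}$.

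Individual problems may have much smaller lower envelopes. Our examples use nonconvex integrands, and we have not determined the worst case for convex integrands, the best constant in Theorem 2, or the best exponent in Theorem 3.
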